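# A Density Threshold for Size Generalization of SeedGNN with Generic Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

SeedGNN (Yu, Xu and Lin) is a graph neural network for seeded graph matching that is trained on small graphs and then applied, with the same weights, to larger ones. We determine how far this transfer can go on correlated Erdős–Rényi graphs with $n\to\infty$ nodes, edge probability $p$ and a fixed noise level. For at least three layers and a fixed fraction of seeds, the limit is $p=n^{-1/2+o(1)}$. When $p\le n^{-1/2-\epsilon}$ and $np\gg\log n$, an open set of weights recovers the matching exactly. When $p\ge C\sqrt{\log n/n}$, the accuracy tends to zero for almost every choice of weights, at every width. The proof covers the full architecture, including its softmax and Hungarian steps.

The failure occurs in the range of densities where SeedGNN was argued to gain from omitting degree normalization. We show that normalization removes it: with a fixed fraction of seeds and $np\gg\log n$, every choice of positive weights then has accuracy tending to one. If the percolation module is also removed, one fixed $L$-layer network has accuracy tending to one at every average degree of order $n^a$, $1/L\le a\le1$, from any number of seeds between $\omega(\log n)$ and $n^{o(1)}$.

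## 1 Introduction

In seeded graph matching we observe two correlated graphs together with a few correctly matched node-pairs, called seeds, and we must match the remaining nodes. The problem arises in aligning social and biological networks [9, 16]. Classical algorithms score a candidate pair by its *witnesses*, the seeds that are close to both of its nodes [9, 11]. The radius and thresholds used by these algorithms have to be adapted to the size and density of the graphs.

Yu, Xu and Lin [22] proposed to learn these choices. Their network, SeedGNN, keeps a feature vector for each node-pair. A *convolution module* sums the features of neighboring pairs, which produces witness counts at growing distances. A *percolation module* solves an assignment problem and feeds the matched pairs, weighted by their confidence, into the next layer. The number of parameters does not depend on the graphs, and in the experiments of [22] one trained model transfers to larger graphs.

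The theory in [22] addresses this transfer. It fixes the parameters of a correlated Erdős–Rényi model, lets the test graphs grow, and compares sufficient conditions for two simplified two-layer networks. One sums over neighbors. The other normalizes the sum, in the manner of the NGM network [17]. The comparison favors the sum when the edge probability is at least of order $\sqrt{\log n/n}$. It gives no lower bound, and it omits the convolution features that the full network passes between layers. This leaves the following question.

*On which graphs can one fixed SeedGNN keep matching as the number of nodes grows?*

We answer it for weights that are not tuned to infinite precision. The table shows the outcome for $L\ge3$ layers, a fixed noise level, a fixed fraction of seeds and $np\gg\log n$.

| Aggregation | $p\le n^{-1/2-\epsilon}$ | $p\ge C\sqrt{\log n/n}$ |
|---|---|---|
| Sum, as in [22] | exact recovery on an open set of weights (Theorem 2) | accuracy $\to0$ for almost all weights (Theorem 1) |
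| Divided by the two degrees | accuracy $\to1$ for all positive weights (Theorem 3) | accuracy $\to1$ for all positive weights (Theorem 3) |

The lower bound is the main result. It holds even if 99% of the nodes are seeds. At constant density and seed fraction it holds already for two layers, although one round of witness counting solves such instances exactly. The simplified network analyzed in [22] escapes it by setting certain weights exactly to zero. Gradient descent from a random initialization, with a generic step size, almost surely misses all exceptional weights, whatever the training set (Corollary 1).

The cause is a mismatch of scales. On dense graphs every fake pair has many witnesses. The convolution features then grow by a factor of the squared degree in each layer, whereas the output of the percolation module stays bounded. For generic weights the first overwhelms the second, and the scores become nearly a product of two degrees. We show that the Hungarian step almost never keeps a true pair on such scores.

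With normalization, the scores of all pairs are nearly equal. This was regarded as a defect in [22], but it has a useful consequence. The softmax is then nearly linear, and an assignment problem ignores terms that depend on only one of the two nodes. The network therefore centers its witness counts automatically. This is what allows the version without percolation to work from $\omega(\log n)$ seeds at polynomial degrees. Counting one-hop witnesses needs order $1/p$ seeds just to reach most nodes.

## 2 Further Related Work

**Theoretical algorithms.** For average degree of order $n^a$, the multi-hop witness algorithm of Mossel and Xu [11] recovers the matching exactly from order $n^{1-a\lfloor1/a\rfloor}\log n$ seeds. This is a power of $n$ unless $1/a$ is an integer. Degree fluctuations also appear as an obstacle in the analysis of two-hop witnesses in [21]. Ding and Li [5] give a purpose-built iterative algorithm that needs only constantly many seeds at these densities. Thus Theorem 3 does not enlarge the range in which matching is possible in polynomial time. Its content is that a fixed network, with no knowledge of the model parameters, needs only $\omega(\log n)$ seeds to match almost all nodes. The score it computes is a random walk on the product graph, as in IsoRank [16].

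**GNNs on large graphs.** The closest work to Theorem 1 is the zero-one law of Adam-Day, Iliant and Ceylan [2], extended in [1]. These papers show that fixed graph classifiers become asymptotically constant on random graphs. For sum aggregation, [2] assumes an activation that is eventually constant in both directions and excludes a null set of weights. Our exceptional set is defined in the same spirit. Convergence of features does not, however, decide whether a matching is correct. In Theorem 3 all scores converge to one constant, and the matching is almost perfect. Both our upper and lower bounds depend on lower-order terms.

We also use the observation of [19] that ReLU networks are linear far out along a ray. Collapse onto degree information is familiar from over-smoothing [13], where the depth grows. Other aspects of using one network across graph sizes are studied in [12, 15, 20]. We know of no earlier lower bound on the accuracy of a pair-wise network with assignment layers.

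## 3 Problem Definition

We use the correlated Erdős–Rényi model $\mathcal G(n,p,s;\theta)$ [14, 22]. A parent graph is drawn from $\mathcal G(n,p)$. The graphs $\mathcal G_1$ and $\mathcal G_2$ independently keep each of its edges with probability $s$. The nodes of $\mathcal G_2$ are relabeled by a uniformly random permutation $\pi$. Each true pair $(i,\pi(i))$ is revealed as a seed independently with probability $\theta$. The *accuracy* of a matching is the fraction of nodes that it matches correctly.

Throughout, $s\in(0,1)$ is fixed. The parameters $p$ and $\theta$ may depend on $n$, and $p$ converges to a limit in $[0,1)$. We write
$$q=ps,\qquad q_\infty=\lim q,\qquad d=nq,\qquad r=\frac{s(1-p)}{1-ps}.$$
Here $r$ is the correlation of the two edge indicators of a pair of nodes. It converges to a limit in $(0,1)$.

Let $A$ and $B$ be the adjacency matrices, and let $S$ be the $0/1$ matrix of seeds. We write $\mathbf 1$ for the all-ones vector, $J=\mathbf 1\mathbf 1^\top$ and $\Lambda=I-J/n$.

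## 4 The Architectures

A network has $L$ layers. The input $S_l$ of layer $l$ is a list of $n\times n$ matrices, called channels, and $S_1=S$.

### 4.1 Convolution Module

SeedGNN computes
$$H_l=AS_lB,\qquad M_l=\phi_l(H_l),\qquad X_l=\rho_l(M_l).\tag{1}$$
The product is taken channel by channel. The maps $\phi_l$ and $\rho_l$ act on each node-pair separately, and $\rho_l$ has one output. Each consists of two sublayers $x\mapsto\mathrm{ReLU}(Wx+b)$ of arbitrary widths. Nothing below changes if the last ReLU of $\rho_l$ is omitted. The *weights* $\vartheta$ are all entries of all $W$ and $b$. They do not depend on $n$.

*Normalized SeedGNN* divides $H_l(i,j)$ by the product of the degrees of $i$ and $j$. This is the normalization of NGM as described in [22]. Equivalently,
$$H_l=PS_lP'^\top,\qquad P=\mathrm{diag}(A\mathbf 1)^{-1}A,\qquad P'=\mathrm{diag}(B\mathbf 1)^{-1}B.\tag{2}$$
An isolated node has a zero row in $P$ or $P'$.

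### 4.2 Percolation Module

The confidence matrix averages the row and column softmax of the scores:
$$Y_l(i,j)=\frac12\left(\frac{e^{X_l(i,j)}}{\sum_ve^{X_l(i,v)}}+\frac{e^{X_l(i,j)}}{\sum_ue^{X_l(u,j)}}\right).\tag{3}$$
The Hungarian step finds a permutation matrix $R_l$ that maximizes $\langle Y_l,R_l\rangle$. Ties are broken lexicographically in the input labels. Then
$$Z_l=Y_l\circ R_l,\qquad S_{l+1}=[M_l,Z_l],$$
where $\circ$ is the entrywise product. The output is $R_L$. All arithmetic is exact.

A network *without percolation* uses $S_{l+1}=M_l$ and still outputs $R_L$.

## 5 Theoretical Comparison Study

We begin with the lower bound. All proofs are in the appendices.

**Theorem 1.** *Suppose that either*

- *(a) $L\ge3$ and $\theta np^2s^2\ge20\log n$, or*
- *(b) $L\ge2$, and $p$ and $\theta$ are bounded away from zero.*

*There is a set $\mathcal N$ of weights of Lebesgue measure zero, depending only on the architecture and on $q_\infty$, such that for every $\vartheta\notin\mathcal N$ the accuracy of SeedGNN tends to $0$ in probability. For SeedGNN without percolation, the same conclusion holds for all weights.*

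For fixed $\theta$, condition (a) reads $p\ge C\sqrt{\log n/(ns^2)}$. Up to the constant, this is the dense range singled out in [22].

The exceptional set cannot be removed. Fix $p$ and $\theta$, and choose weights for which $X_1=ASB$ and $X_{l+1}=AZ_lB$. With high probability, every true pair exceeds every fake pair in $X_1$ by $\Omega(n)$, since $ps^2>p^2s^2$. So $Z_1$ is the true matching with confidences $1-o(1)$, and the same holds in every later layer. These weights discard $M_l$ exactly, as the simplified model in [22, Theorem 1] does. There is thus no conflict with that result, but its conclusion is lost under an arbitrarily small random perturbation of the weights of the full network.

Nor does gradient descent find the exceptional weights.

**Corollary 1.** *Fix a finite training set, the cross-entropy loss of [22], and a finite sequence of mini-batches. Draw the initial weights from a distribution with a density. For almost every step size, gradient descent almost surely returns weights outside $\mathcal N$.*

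The exponent $1/2$ in Theorem 1 is optimal.

**Theorem 2.** *For every $L\ge1$, all widths and every $\epsilon>0$, there is a nonempty open set of weights with the following property. Whenever $p\le n^{-1/2-\epsilon}$ and $\theta nps^2\ge2\log n$, SeedGNN with these weights recovers $\pi$ exactly with high probability.*

We now turn to the normalized network. Define its *gain* to be the right derivative at $t=0$ of the piecewise linear function $t\mapsto\rho_L(\phi_L(\cdots\phi_1(t)))$. In this definition the network has no percolation channel. The gain is positive, for example, when all weights are positive.

**Theorem 3.** *Suppose that $d/\log n\to\infty$, and fix $L\ge1$.*

- *(a) Suppose that*
$$\frac{\theta\min\{d^L,n\}}{\log n}\to\infty,\quad\text{and for each }1\le k<L,\ \text{ either }\ \theta d^k\to0\ \text{ or }\ \frac{\theta d^k}{\log n}\to\infty.\tag{4}$$
*For all weights with positive gain, the accuracy of normalized SeedGNN without percolation tends to $1$ in probability.*
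- *(b) If $\theta d^L\to0$, the accuracy of that network tends to $0$ in probability for all weights.*
- *(c) If $\theta d/\log n\to\infty$, the accuracy of normalized SeedGNN with percolation tends to $1$ in probability whenever all weights are positive.*

The first condition in (4) asks for slightly more than $\max\{1,n/d^L\}\log n$ seeds, and (b) shows that the term $n/d^L$ is necessary. The second condition excludes windows of logarithmic width, in which a typical node sees only a few seeds at some shorter distance. Both conditions hold if $d\asymp n^a$ with $1/L\le a\le1$ and $\log n\ll\theta n\le n^{o(1)}$. At the depth $L=6$ used in [22], this covers every $a\ge1/6$.

Theorem 1 and Theorem 3(c) apply together when $L\ge2$ and $p,s,\theta$ are fixed, which is the setting of the comparison in [22]. The two networks differ only in the division by degrees. For almost every choice of positive weights, the accuracy tends to $0$ without the division and to $1$ with it.

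## Appendix A. Proof of Theorem 1

**Notation.** In all appendices we relabel $\mathcal G_2$ so that the true matching is the identity. Then $S$ is diagonal, and correct matches are fixed points. On a constant score matrix, the tie-breaking rule returns a fixed permutation of the input labels. After relabeling, this is a uniformly random permutation matrix $\Pi$, independent of $(A,B,S)$.

Constants may depend on the weights, the architecture and the fixed model parameters. For matrices, $O(\cdot)$ and $o(\cdot)$ are uniform entrywise bounds, and $\|\cdot\|$ is the operator norm. A matrix is *additive* if its entries have the form $\xi_i+\zeta_j$. A *matching produced by $X$* is any maximizer of $\langle Y,R\rangle$, where $Y$ is obtained from $X$ by (3).

Put $\bar A=A-qJ$ and $\bar B=B-qJ$. If $d/\log n\to\infty$, then with high probability
$$\text{all degrees are }(1+o(1))d,\qquad \|\bar A\|,\|\bar B\|\le C\sqrt d.\tag{5}$$
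The first statement is the Chernoff bound. The second follows from the bound $\|A-\mathbb EA\|\le C\sqrt d$, valid with high probability for $d\ge\log n$; see [7] and [10, Theorem 5.2].

Both cases of Theorem 1 give $\theta nq^2\ge20\log n$ for large $n$, and hence $d\ge\sqrt n$. With high probability we also have
$$\operatorname{tr}S=(1+o(1))\theta n,\qquad\min_{i,j}(ASB)_{ij}\ge\theta nq^2/3,\qquad A\Pi B/n=q^2J+o(1).\tag{6}$$
For the second statement, each entry dominates a $\mathrm{Binom}(n-2,\theta q^2)$ variable. Such a variable falls below half its mean with probability at most $n^{-19/8}$. For the third, condition on $\Pi$, which has $o(n)$ fixed points with high probability. Each entry of $A\Pi B$ has mean $nq^2+o(n)$. It depends on the edge indicators of at most $2n$ pairs of nodes, and each pair changes it by at most $2$. McDiarmid's inequality and a union bound give the claim.

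The proof uses one family of matrices. Let $D\in\{S,\Pi/n\}$ and $k\ge0$. A matrix has *type $(D,k)$* if it equals
$$\alpha A^{k+1}DB^{k+1}+\beta A^kJB^k+O(d^{2k-1}),\tag{7}$$
where $\alpha,\beta$ do not depend on $n$ or on the sample, and the error term is absent for $k=0$. Its *leading coefficient* is
$$\lambda=\alpha\ \ \text{if }D=S,\qquad\lambda=\alpha q_\infty^2+\beta\ \ \text{if }D=\Pi/n.$$

The first lemma lists the possible final scores.

**Lemma 1.** *There is a null set $\mathcal N$ such that, for $\vartheta\notin\mathcal N$ and large $n$, one of the following holds on the events (5) and (6):*

1. *$X_L$ is constant;*
2. *$X_L$ has nonzero leading coefficient, and has type $(S,L-1)$ or type $(\Pi/n,k)$ with $k\ge1$;*
3. *$X_L=\alpha A\Pi B/n+\beta J$ with $\alpha\ne0$.*

*Without percolation, case 1 or case 2 holds for all weights.*

The next two lemmas treat case 2.

**Lemma 2.** *Let $X$ have type $(D,k)$ with $k\ge1$ and $\lambda\ne0$. If $(D,k)=(S,1)$, assume that $\theta q$ is bounded away from zero. On the events (5) and (6),*
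$$X_{ij}=\sigma T\Big(1+\frac{x_i}{\sqrt d}\Big)\Big(1+\frac{y_j}{\sqrt d}\Big)+O(T/d),\tag{8}$$
*where $\sigma\in\{\pm1\}$, $T\ge cd^2$ and $\max_i(|x_i|+|y_i|)=o(\sqrt d)$. The empirical distribution of the points $(x_i,y_i)$ converges in probability to a nondegenerate Gaussian distribution on $\mathbb R^2$.*

**Lemma 3.** *If $X$ satisfies the conclusion of Lemma 2, every matching produced by $X$ has $o_P(n)$ fixed points.*

Case 3 arises when the network erases all its features in the penultimate layer and restarts from an arbitrary matching.

**Lemma 4.** *For fixed $\alpha\ne0$ and $\beta$, every matching produced by $\alpha A\Pi B/n+\beta J$ has $o_P(n)$ fixed points.*

*Proof of Theorem 1.* Apply Lemma 1. In case 1 the output is $\Pi$, which has one fixed point in expectation. In case 2, apply Lemmas 2 and 3. Type $(S,1)$ occurs only when $L=2$, where assumption (b) supplies the extra hypothesis. In case 3, apply Lemma 4. ∎

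### A.1 Postponed Proofs

*Proof of Lemma 1.* By (5) and (6), the entries of $A^kJB^k$ are $(1+o(1))d^{2k}$, and those of $A^{k+1}\Pi B^{k+1}/n$ are $(q_\infty^2+o(1))d^{2k}$. The entries of $A^{k+1}SB^{k+1}$ are at least $cd^{2k}\log n$. Hence, if $\lambda\ne0$, every entry of (7) has the sign of $\lambda$ for large $n$.

Call a list of channels *active* if they share a type and their vector $\lambda$ of leading coefficients is nonzero. We follow the network in order of evaluation, showing that each $H_l$ is active or has type $(\Pi/n,0)$. Initially, $H_1=ASB$ is active of type $(S,0)$.

*A sublayer.* The map $x\mapsto Wx+b$ preserves the type. For type $(\Pi/n,0)$ the new leading vector is $W\lambda+b$. For all other types it is $W\lambda$, since the bias enters either $\beta$ or the error term. In both cases, all its coordinates are nonzero for almost every $(W,b)$.

The ReLU then keeps each channel with a positive leading coefficient and sets every other channel to zero. The result is active or identically zero. In the latter case, the remaining sublayers of that layer output constants. So each of $M_l$ and $X_l$ is active or constant.

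*The next aggregation.* Suppose that $M_l$ is active of type $(D,k)$. By (5), $AM_lB$ has type $(D,k+1)$ with the same leading vector. The matrix $Z_l$ has entries in $[0,1]$ and is supported on a permutation. Whatever this permutation is, $AZ_lB=O(d)$. This fits into the error term of type $(D,k+1)$, so $H_{l+1}$ is active.

Suppose instead that $M_l$ is the constant vector $c$. Then $X_l$ is constant and $Z_l=\Pi/n$. Therefore $H_{l+1}=[c\,AJB,\ A\Pi B/n]$. This is active of type $(\Pi/n,1)$ if $c\ne0$, and has type $(\Pi/n,0)$ if $c=0$.

The leading vector entering a sublayer depends only on $q_\infty$ and on the weights of earlier sublayers. By Fubini's theorem, the weights excluded above form a null set $\mathcal N$. A type with $D=S$ in layer $l$ always has $k=l-1$. This gives the three cases.

Without percolation, we claim that every channel in layer $l$ is a fixed linear combination of
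$$J,\quad AJB,\quad\dots,\quad A^{l-1}JB^{l-1},\quad A^lSB^l.$$
Each matrix in this list exceeds the previous one entrywise by a diverging factor. So every fixed nonzero combination has entries of one sign for large $n$, and each ReLU either keeps or erases it. The claim follows by induction, for all weights. The last term with a nonzero coefficient puts $X_L$ in case 1 or case 2. ∎

*Proof of Lemma 2.* Let $a=A\mathbf 1$. We repeatedly use $A\Lambda=\bar A\Lambda$ and $\Lambda A=\Lambda\bar A$.

*Step 1: powers of $A$.* Inserting $I=J/n+\Lambda$ gives
$$A^{k+1}=(A^k\mathbf 1)a^\top/n+N,\qquad N=A^k\Lambda\bar A.\tag{9}$$
Let $t_k$ be the largest row norm of $A^k\Lambda$. We have $t_0\le1$ and $\|\Lambda a\|=\|\Lambda\bar A\mathbf 1\|\le C\sqrt{nd}$. Identity (9), which also holds for $k=0$, gives
$$t_{k+1}\le Cd^{k+1/2}/\sqrt n+C\sqrt d\,t_k.$$
By induction, $t_k\le C(d^{k-1/2}/\sqrt n+d^{k/2})$. Also $\|A^k\Lambda\|\le\|A\|^{k-1}\|\bar A\|$ for $k\ge1$. Consequently,
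$$\|N\|\le Cd^k,\qquad\max_i\sum_uN_{iu}^2\le C\big(d^{2k}/n+d^{k+1}\big).\tag{10}$$
The same statements hold for $B$, with $b=B\mathbf 1$ and a matrix $N'$.

*Step 2: a rank-one approximation.* The matrix $D$ has $t$ nonzero entries, all equal to some $w$, in distinct rows and columns. Here $(w,t)=(1,\operatorname{tr}S)$ or $(1/n,n)$. Put $m=1+wtq^2$ and $T_0=md^{2k}$. In both cases $w/m\to0$.

Define vectors in $\mathbb R^{t+1}$, with the first $t$ coordinates indexed by the support $\{(u,v)\}$ of $D$:
$$F=d^k\big(\sqrt w\,a_u/n,\ 1\big),\qquad f_i=\big(\sqrt w\,N_{iu},\ 0\big),$$
$$G=d^k\big(\alpha\sqrt w\,b_v/n,\ \beta\big),\qquad g_j=\big(\alpha\sqrt w\,N'_{jv},\ 0\big).$$
Let $U=A^k\mathbf 1/d^k$ and $V=B^k\mathbf 1/d^k$. By (7) and (9),
$$X_{ij}=\langle U_iF+f_i,\ V_jG+g_j\rangle+O(T_0/d).$$

We have $\|F\|^2,\|G\|^2\le CT_0$. Moreover,
$$\Gamma:=\langle F,G\rangle=d^{2k}\big((1+o(1))\alpha wtq^2+\beta\big)$$
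satisfies $|\Gamma|\asymp T_0$, because $\lambda\ne0$.

By (10), $\|f_i\|^2,\|g_j\|^2\le CT_0/d$, provided that $wd^{2-k}\le Cm$. This condition is immediate if $k\ge2$ or $w=1/n$. For type $(S,1)$ it holds because $m\ge c\theta qd$ and $\theta q$ is bounded below.

Set $\varepsilon_i=\langle f_i,G\rangle/\Gamma$ and $\varepsilon'_j=\langle F,g_j\rangle/\Gamma$. Both are $O(d^{-1/2})$. Expanding the inner product,
$$\langle U_iF+f_i,V_jG+g_j\rangle=\Gamma(U_i+\varepsilon_i)(V_j+\varepsilon'_j)+\langle f_i,g_j\rangle-\Gamma\varepsilon_i\varepsilon_j'.$$
The last two terms are $O(T_0/d)$. The operator bound in (10) also gives
$$\|\varepsilon\|^2\le w\|N\|^2\|G\|^2/\Gamma^2\le Cw/m=o(1),$$
and likewise for $\varepsilon'$.

*Step 3: the factors are close to degrees.* Let $\kappa d^{k-1}$ be the mean entry of $A^{k-1}\mathbf 1$, so that $\kappa=1+o(1)$. Then
$$A^k\mathbf 1=\kappa d^{k-1}a+\bar A\Lambda A^{k-1}\mathbf 1.$$
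The last vector vanishes for $k=1$. For $k\ge2$ it equals $\bar A\Lambda\bar AA^{k-2}\mathbf 1$ and has norm at most $Cd^{k-1}\sqrt n$.

Define $x$ by $1+x_i/\sqrt d=(U_i+\varepsilon_i)/\kappa$, and define $y$ and $\kappa'$ from $B$ in the same way. Then (8) holds with $\sigma T=\Gamma\kappa\kappa'$. Since $U_i=1+o(1)$ uniformly, $\max_i|x_i|=o(\sqrt d)$. Furthermore,
$$\big\|x-(a-d\mathbf 1)/\sqrt d\big\|^2\le Cn/d+o(d)=o(n),$$
and the same holds for $y$.

It remains to consider the points $(a_i-d,b_i-d)/\sqrt d$. By the central limit theorem, each converges to a centered Gaussian vector with variances $1-q_\infty$ and correlation $\lim r<1$. The points of two distinct nodes become independent when the pair joining them is deleted, and this moves them by $O(d^{-1/2})$. Chebyshev's inequality now gives convergence of the empirical distribution. ∎

*Proof of Lemma 3.* We use the standard fact that an optimal assignment cannot be improved by a transposition.

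Put $\delta_j=\max_v\sigma y_v-\sigma y_j$. The logarithm of a sum of $n$ exponentials is within $\log n$ of the largest exponent. Also $\log n=O(T/d)$, and the factors $1+x_i/\sqrt d$ are positive. By (8), the logarithm of the row softmax at $(i,j)$ is therefore
$$-\frac Td\Big[(\sqrt d+x_i)\,\delta_j+O(1)\Big].\tag{11}$$

Fix $K,\eta>0$ with $K/\eta$ an integer. Suppose that the points of two nodes $i,j$ lie in $[-K,K]^2$ and satisfy
$$|x_i-x_j|\ge\eta,\qquad|y_i-y_j|\ge\eta,\qquad\sigma(x_i-x_j)(y_i-y_j)>0.\tag{12}$$
Name the nodes so that $x_i>x_j$. Then $\delta_i\le\delta_j-\eta$. The limiting Gaussian has full support, so $\delta_i\ge\max_v\sigma y_v-K\to\infty$ in probability.

The main term in the bracket of (11) is smaller at $(j,i)$ than at $(i,i)$ by at least $\eta\delta_i$. It is smaller at $(j,i)$ than at $(j,j)$ by at least $\eta(\sqrt d-K)$. Both gaps diverge, uniformly over such $i,j$. So the row softmax at $(j,i)$ exceeds the sum of its values at $(i,i)$ and $(j,j)$.

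Condition (12) is symmetric in $x$ and $y$. Hence the column softmax has the same property at one of $(i,j)$ and $(j,i)$. Therefore
$$Y_{ij}+Y_{ji}>Y_{ii}+Y_{jj},$$
and $i$ and $j$ cannot both be fixed points.

Divide $[-K,K]^2$ into squares of side $\eta$, and group them into at most $4K/\eta$ diagonals of slope $\sigma$. Points in nonconsecutive squares of one diagonal satisfy (12). So the fixed points occupy at most two squares of each diagonal. The limiting Gaussian has a bounded density, and thus gives each square mass at most $C\eta^2$. The fraction of fixed points is at most
$$8CK\eta+(\text{Gaussian mass outside }[-K,K]^2)+o_P(1).$$
Let $\eta\to0$ and then $K\to\infty$. ∎

The next lemma linearizes the softmax. It is also used in Appendix C.

**Lemma 5.** *Suppose that $X-\Psi$ is additive, $\max X-\min X\le\epsilon$ and $\max|\Psi_{ij}|\le\epsilon$, where $\epsilon\le1/2$. Then $nY_{ij}=1+O(\epsilon)$. Moreover, there is an additive matrix $\Xi$ such that*
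$$|nY_{ij}-\Xi_{ij}-\Psi_{ij}|\le C\epsilon\Big(|\Psi_{ij}|+\frac1n\sum_v|\Psi_{iv}|+\frac1n\sum_u|\Psi_{uj}|\Big).$$

*Proof.* Write $X_{ij}=\xi_i+\zeta_j+\Psi_{ij}$. The $\zeta_j$ differ by at most $3\epsilon$. Put
$$\omega_j=\frac{ne^{\zeta_j}}{\sum_ve^{\zeta_v}}=1+O(\epsilon),\qquad\tau_i=\frac1n\sum_v\omega_v(e^{\Psi_{iv}}-1).$$
Then $|\tau_i|\le Cn^{-1}\sum_v|\Psi_{iv}|$ and $1+\tau_i\ge e^{-\epsilon}$. The row softmax, multiplied by $n$, equals
$$\frac{\omega_je^{\Psi_{ij}}}{1+\tau_i}=\omega_j-\tau_i+\Psi_{ij}+O\big(\epsilon(|\Psi_{ij}|+|\tau_i|)\big).$$
Average this with the corresponding identity for columns. ∎

*Proof of Lemma 4.* By (5) and (6), Lemma 5 applies with $\Psi=\alpha\bar A\Pi\bar B/n$ and $\epsilon=o(1)$. Let $\Delta=|\alpha|q(1-q)/\sqrt n$, and fix an integer $m$. We claim that the entries $\Psi_{ij}/\Delta$, $i,j\in[m]$, converge jointly to independent standard Gaussians.

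Condition on $\Pi$, and write $(\bar A\Pi\bar B)_{ij}=\sum_u\bar A_{iu}\bar B_{\Pi(u)j}$. Discard the terms with $u\in[m]$, $\Pi(u)\in[m]$ or $\Pi^2(u)=u$. Their expected number is at most $2m+2$. Each has absolute value at most $1=o(q\sqrt n)$.

For fixed coefficients with $\sum c_{ij}^2=1$, consider the remaining variables
$$\chi_u=\sum_{i,j\le m}c_{ij}\bar A_{iu}\bar B_{\Pi(u)j}.$$
They are centered, with variance $q^2(1-q)^2$ and $\mathbb E|\chi_u|^3\le Cq^2$. The variable $\chi_u$ is bilinear in the centered edges from $[m]$ to $u$ and from $[m]$ to $\Pi(u)$. The sets $\{u,\Pi(u)\}$ are distinct. Hence the variables are uncorrelated, and they have a dependency graph of maximum degree at most two.

For $n$ centered variables with a dependency graph of bounded degree and total variance $v$, the standardized sum is within $Cn\max_u\mathbb E|\chi_u|^3/v^{3/2}$ of a standard Gaussian in Kolmogorov distance [4, Theorem 2.7]. Here this bound is $O(1/(q\sqrt n))=o(1)$. The claim follows by the Cramér–Wold theorem.

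The same variance computation gives $\mathbb E|\Psi_{ij}|\le C\Delta$ for all $i,j$. So the error in Lemma 5 is $o_P(\Delta)$ on $[m]\times[m]$. The probability that the identity is an optimal assignment for this submatrix of $Y$ therefore tends to $1/m!$. By symmetry, the probability is the same for every set of $m$ nodes.

If a matching produced by $X$ has $f$ fixed points, the identity is optimal on each of the $\binom fm$ sets formed from them. Markov's inequality gives
$$\limsup_n\mathbb P\{f\ge\eta n\}\le\eta^{-m}/m!.$$
Let $m\to\infty$. ∎

## Appendix B. Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* We use a known argument showing that gradient steps preserve absolute continuity; see [3].

The loss $\mathcal L$ of a batch is built from finitely many arithmetic operations, exponentials, logarithms and comparisons. It is therefore definable in the real exponential field, which is o-minimal [18]. A function definable in such a structure is $C^2$ outside a closed null set [6, Chapter 7].

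At each point $\vartheta$ outside that set, the Jacobian $\det(I-\eta\nabla^2\mathcal L(\vartheta))$ of the gradient step is a nonzero polynomial in the step size $\eta$. By Fubini's theorem, for almost every $\eta$ it is nonzero for almost every $\vartheta$. For such $\eta$, the step is a local diffeomorphism on an open set of full measure. So preimages of null sets are null. Apply this to each of the finitely many batches. ∎

*Proof of Theorem 2.* Let $w$ bound all widths and numbers of channels. Put $h=\lceil2/\epsilon\rceil$ and $K=4wh+2$. With high probability,
$$(AB)_{ij}<h\quad\text{for all }i\ne j,\qquad(ASB)_{ii}\ge K+1\quad\text{for all }i.$$
The first statement fails with probability at most $n^2(nq^2)^h\le n^{-2}$. The second follows from the Chernoff bound, since $(ASB)_{ii}$ is binomial with mean at least $(2-o(1))\log n$.

We choose the weights as follows.

- In each $\phi_l$, all entries of both matrices $W$ lie in $(-2,-1)$.
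- The biases of the first sublayer of $\phi_l$ lie in $(K,K+1)$. Those of the second sublayer form a vector $b_l$ with entries in $(1,2)$.
- All parameters of each $\rho_l$ lie in $(1,2)$.

These conditions define a nonempty open set.

Consider a nonnegative input to $\phi_l$. If its coordinates sum to at least $K+1$, all hidden units vanish and the output is $b_l$. If they sum to at most $2wh$, all hidden units exceed $2$ and the output is $0$.

We show by induction that every channel of $S_l$ is diagonal with entries in $[0,2]$, and that the first channel is at least $S$. This is true for $l=1$. Given it, the input sum is at most $2wh$ at a fake pair and at least $K+1$ at a true pair. Hence $M_l=b_lI$.

Since $\rho_l$ is strictly increasing on nonnegative inputs, $X_l=cJ+c'I$ with $c'>0$. So $R_l=I$, and $Z_l$ is diagonal with entries in $[0,1]$. This completes the induction and gives $R_L=I$. ∎

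## Appendix C. Proof of Theorem 3

**Notation.** We work on the event (5). An entrywise estimate holds *on most nodes* if, with high probability, it holds uniformly on $U\times U$ for some set $U$ of $n-o(n)$ nodes.

A random matrix $\Psi$ is *$\Delta$-separated* if $\sum_{i,j}|\Psi_{ij}|=O_P(n^2\Delta)$ and, for some constant $c>0$, on most nodes
$$\Psi_{ii}\ge c\Delta,\qquad\Psi_{ij}=o(\Delta)\quad(i\ne j).$$
A sum of finitely many separated matrices with fixed positive coefficients is separated, at the sum of their scales.

**Lemma 6.** *Suppose that $\max X-\min X=o(1)$ and that $\Lambda X\Lambda$ is separated at some scale. Then every matching $R$ produced by $X$ has $n-o_P(n)$ fixed points. Moreover, $Z=Y\circ R$ satisfies $Z=O(1/n)$ and $\|nZ-I\|_F^2=o_P(n)$.*

Write $K_l(D)=P^lD(P'^l)^\top$.

**Lemma 7.** *Fix $l\ge1$.*

- *(i) If (4) holds with $l$ in place of $L$, then $\Lambda K_l(S)\Lambda$ is $\theta d^{-l}$-separated.*
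- *(ii) If $\|nZ-I\|_F^2=o_P(n)$, then $\Lambda K_l(Z)\Lambda$ is $n^{-1}d^{-l}$-separated. Here $Z$ may depend on the graphs in any way.*

*Proof of Theorem 3.* The entries of $K_1(S)$ are nonnegative and $O(1/d)$. Since $P$ and $P'$ are stochastic, the same holds for every $K_l(S)$.

*(a)* There is $t_0>0$ such that all the functions $\Phi_l=\phi_l\circ\dots\circ\phi_1$ and $g=\rho_L\circ\Phi_L$ are affine on $[0,t_0]$. The aggregation (2) commutes with affine maps, because $PJP'^\top=J$. By induction, $M_l=\Phi_l(K_l(S))$ for large $n$. Hence
$$X_L=g(0)J+g'(0+)K_L(S).\tag{13}$$
If the gain $g'(0+)$ is positive, Lemmas 7(i) and 6 apply.

*(b)* Identity (13) holds for all weights. Let $U$ be the set of nodes of $\mathcal G_1$ with no seed within distance $L$. Its complement has size $O(d^L\operatorname{tr}S)=o_P(n)$. The rows of $X_L$ indexed by $U$ are identical.

Return to the input labels, and relabel the nodes in $U$ by a uniformly random permutation of $U$. This preserves the distribution of the instance. It leaves $X_L$, and thus the output, unchanged, while it permutes the true partners of these nodes uniformly. So the expected number of correct matches in $U$ is at most one.

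*(c)* With positive weights, every ReLU acts as the identity. Therefore
$$X_l=c_lJ+\alpha_lK_l(S)+\sum_{k=1}^{l-1}\gamma_{l,k}K_k(Z_{l-k}),$$
with fixed positive $\alpha_l$ and $\gamma_{l,k}$. The assumption $\theta d/\log n\to\infty$ implies (4) for every depth.

Suppose inductively that the conclusions of Lemma 6 hold for all earlier layers. Then $\max X_l-\min X_l=o(1)$, and $\Lambda X_l\Lambda$ is separated by Lemma 7. So Lemma 6 applies to layer $l$ as well. ∎

### C.1 Postponed Proofs

*Proof of Lemma 6.* Let $\Psi=\Lambda X\Lambda$ be $\Delta$-separated, with node set $U$. Lemma 5 applies with some $\epsilon=o(1)$. Remove from $U$ each node whose row or column of $|\Psi|$ has mean above $\Delta/\sqrt\epsilon$. By Markov's inequality, this removes $o_P(n)$ nodes. On the remaining set, $nY-\Xi$ is at least $c\Delta/2$ on the diagonal and $o(\Delta)$ off it.

Let $U_1=\{i\in U:R(i)\in U\}$ and $U_2=R(U_1)$. Both have $n-o_P(n)$ elements. Replace $R$ on $U_1$ by a bijection onto $U_2$ that fixes every node of $U_1\cap U_2$. The contribution of the additive matrix $\Xi$ is unchanged, and every fixed point of $R$ is kept.

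If $R$ moves $f$ nodes of $U_1\cap U_2$, the replacement increases $n\langle Y,R\rangle$ by at least $cf\Delta/2-o(n\Delta)$. Optimality gives $f=o_P(n)$. The statements about $Z$ follow because $nY=J+o(1)$. ∎

For Lemma 7 we expand powers of the centered adjacency matrix into sums over paths. The recursion below is a version of the known relation between non-backtracking walks and Chebyshev polynomials; see, for example, [8].

Let
$$\hat A=\frac{A-q(J-I)}{\sqrt{d(1-q)}},$$
and define $\hat B$ likewise. Their off-diagonal entries have mean zero and variance $1/n$. Let $W_k(i,u)$ be the sum, over self-avoiding paths of length $k$ from $i$ to $u$ in the complete graph, of the product of the entries of $\hat A$ along the path. Define $W_k'$ from $\hat B$. These matrices are symmetric, and $W_0=W_0'=I$. Put $n_k=\min\{d^k,n\}$.

**Lemma 8.** *For fixed $l,k,k'$, the following statements hold, as do their analogues for $B$.*

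- *(i) For $k\ge1$ and every $i$,*
$$\sum_u\mathbb E|W_k(i,u)|\le Cd^{k/2},\qquad\sum_u\mathbb EW_k(i,u)^2\le1,\qquad\sum_u\mathbb EW_k(i,u)^4\le C/n_k.$$
- *(ii) There are constants $c_k\ge0$, with $c_l=1$, such that $\|\hat A^l-\sum_{k\le l}c_kW_k\|_F^2=o_P(n)$.*
- *(iii) On most nodes, $W_kW'_{k'}=r^k\,\mathbb 1\{k=k'\}\,I+o(1)$.*

*Proof.* Expand each moment into products of entries, and group the products by the shape of their multigraph. Every shape is connected and rooted at $i$, and there are boundedly many shapes.

Consider a shape with $v$ nodes, $e$ distinct edges and $\ell$ edges counted with multiplicity. If some edge occurs once, its expectation is zero. An edge of multiplicity $\mu\ge2$ contributes at most $Cqd^{-\mu/2}$, whichever of $\hat A,\hat B$ its factors come from. So the shape contributes
$$O\big(n^{v-1}q^ed^{-\ell/2}\big)=O\big(n^{v-1-e}d^{\,e-\ell/2}\big).\tag{14}$$
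Since $v-1\le e\le\ell/2$, this is $o(1)$ unless the shape is a tree with every edge used exactly twice.

*(i)* The first bound follows from $\mathbb E|\hat A_{iu}|\le2\sqrt d/n$. The second holds because distinct paths give orthogonal products. For the third, consider four paths with the same endpoints. If their union is a tree, they coincide, and (14) is $O(d^{-k})$. Otherwise $v\le e$, and (14) is $O(1/n)$.

*(ii)* For $k\ge1$, the entry $(\hat AW_k)(i,u)$ is a sum over an edge from $i$ followed by a path. There are three kinds of terms.

- If the path avoids $i$, the terms sum to $W_{k+1}(i,u)$.
- If $i$ is the second node of the path, the terms sum to $\big(\sum_v\hat A_{iv}^2\big)W_{k-1}(i,u)$, minus the terms in which $v$ lies on the shorter path. Each subtracted term contains a cycle or a triple edge.
- If $i$ occurs later on the path, the term contains a cycle.

By (14), the terms with a cycle or a triple edge have expected squared row norm $o(1)$. By (5), $\sum_v\hat A_{iv}^2=1+o(1)$ uniformly in $i$. Together with (i), this gives
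$$\|\hat AW_k-W_{k+1}-W_{k-1}\|_F^2=o_P(n).$$
Now use $\hat AW_0=W_1$, the bound $\|\hat A\|\le C$, and induction on $l$.

*(iii)* If four walks from $i$ to $j\ne i$ have a tree as their union, some edge is used at least four times. So (14) gives
$$\mathbb E\sum_{j\ne i}(W_kW'_{k'})(i,j)^4=o(1).$$

The diagonal entry is a sum over pairs of paths with the same endpoints. Only identical paths contribute to its mean, which is $r^k\mathbb 1\{k=k'\}+o(1)$. In its second moment, a doubled tree arises only from two doubled paths that meet just at $i$. So the second moment is $r^{2k}\mathbb 1\{k=k'\}+o(1)$, and the variance is $o(1)$. Markov's inequality over the rows finishes the proof. ∎

*Proof of Lemma 7.* Call a matrix *$\delta$-negligible* if, for every fixed $\epsilon>0$, only $o_P(n)$ of its rows have norm above $\epsilon\delta$. This holds in particular when its squared Frobenius norm is $o_P(n\delta^2)$. We use the following observation.

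> (∗) Suppose that $\|F\|_F^2,\|G\|_F^2=O_P(n\delta^2)$. Then $\sum_{i,j}|(FG^\top)_{ij}|=O_P(n^2\delta^2)$. Adding $\delta$-negligible matrices to $F$ and $G$ changes $FG^\top$ by $o(\delta^2)$ on most nodes.

The first claim is the Cauchy–Schwarz inequality. For the second, take $\epsilon_n\to0$ so slowly that all but $o_P(n)$ of the added rows have norm at most $\epsilon_n\delta$. Discard the other nodes, and also the $o_P(n)$ nodes whose row of $F$ or $G$ has norm above $\delta/\sqrt{\epsilon_n}$. Then apply Cauchy–Schwarz to each entry.

*Step 1: centering.* Since $PJ=J$, we have
$$\Lambda P=\Lambda P\Lambda=\Lambda\,\mathrm{diag}(A\mathbf 1)^{-1}\bar A\Lambda,\qquad\Lambda P^l=(\Lambda P)^l.$$
Put $Q=\sqrt{d/(1-q)}\,\Lambda P$, and define $Q'$ from $B$. Then
$$\Lambda K_l(D)\Lambda=\Big(\frac{1-q}d\Big)^lQ^lD(Q'^l)^\top.$$
By (5), $Q-\hat A$ is the sum of a matrix of norm $o(1)$ and a matrix of bounded norm and rank at most two. Hence $\|Q\|\le C$ and $\|Q^l-\hat A^l\|_F^2=o(n)$.

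For part (i), we must show that $(Q^lS)(Q'^lS)^\top$ is $\theta$-separated. We apply (∗) with $\delta=\sqrt\theta$, noting that $\|Q^lS\|_F^2\le C\operatorname{tr}S$.

The seeds are independent of the graphs. So any matrix $E$ determined by the graphs satisfies $\mathbb E\big[\|ES\|_F^2\mid A,B\big]=\theta\|E\|_F^2$. By Lemma 8(ii), we may therefore replace $Q^l$ by $\sum_kc_kW_k$, and likewise for $Q'^l$.

*Step 2: removing short paths and large entries.* Call $k\in\{1,\dots,l\}$ *short* if $\theta d^k\to0$, and *long* otherwise. By (4), $l$ is long. Let $n_*$ be the smallest $n_k$ over long $k$. Then $\theta n_*/\log n\to\infty$.

For short $k$, Lemma 8(i) bounds the expected $\ell_1$ norm of a row of $W_kS$ by $C\theta d^{k/2}=o(\sqrt\theta)$. So $W_kS$ is $\sqrt\theta$-negligible and can be dropped.

Choose $\omega\to\infty$ so slowly that $\theta n_*/(\omega^4\log n)\to\infty$. For long $k$, obtain $\widetilde W_k$ from $W_k$ by setting to zero each entry whose square exceeds $\omega/n_*$. The fourth-moment bound gives
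$$\mathbb E\|W_k-\widetilde W_k\|_F^2\le Cn/\omega=o(n).\tag{15}$$
So we may replace $W_k$ by $\widetilde W_k$, and likewise $W'_k$ by $\widetilde W'_k$.

*Step 3: sampling the seeds.* Condition on the graphs. Discard the $o_P(n)$ nodes at which some $\widetilde W_k$ or $\widetilde W'_k$ has squared row norm above $\omega$. For the remaining $i,j$ and for long $k,k'$,
$$(\widetilde W_kS\widetilde W'_{k'})(i,j)=\sum_uS_{uu}\widetilde W_k(i,u)\widetilde W'_{k'}(j,u)$$
is a sum of independent terms bounded by $\omega/n_*$. Its variance is at most $\theta\omega^2/n_*$.

By Bernstein's inequality, it differs from its mean by more than $\theta/\omega$ with probability at most $2\exp(-c\theta n_*/\omega^4)\le n^{-3}$. The mean is $\theta(\widetilde W_k\widetilde W'_{k'})(i,j)$. By (15), observation (∗) with $\delta=1$, and Lemma 8(iii), we conclude that on most nodes
$$\widetilde W_kS\widetilde W'_{k'}=\theta r^k\,\mathbb 1\{k=k'\}\,I+o(\theta).$$

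It remains to treat $k=0$. By passing to subsequences, we may assume that $\theta$ converges. If $\theta\to0$, then $W_0S=S$ vanishes outside $o_P(n)$ rows and is negligible. Otherwise, the entries of $S\widetilde W'_k$ and $\widetilde W_kS$ are at most $\sqrt{\omega/n_*}=o(\theta)$ in absolute value. In both cases, on most nodes,
$$Q^lS(Q'^l)^\top=\theta\Big(\sum_{k\text{ long}}c_k^2r^k\Big)I+c_0^2S+o(\theta).$$
The sum is at least $r^l$, which is bounded away from zero, and $S$ is nonnegative and diagonal. This proves (i).

For (ii), we have $\|Q^l(nZ)-Q^l\|_F^2\le C\|nZ-I\|_F^2=o_P(n)$. By (∗) with $\delta=1$, it suffices that $Q^l(Q'^l)^\top$ be $1$-separated. This is part (i) with $\theta=1$, for which (4) holds because $d/\log n\to\infty$. ∎

## Appendix D. Limitations

Our results are asymptotic and assume exact arithmetic. The size at which Theorem 1 takes effect depends on the weights, so the theorem does not contradict the experiments of [22]. It does not cover weights that are rescaled with $n$. Corollary 1 treats gradient descent, and not the Adam optimizer used in [22].

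For a fixed seed fraction and $L\ge3$, the window between $n^{-1/2-o(1)}$ and $\sqrt{\log n/n}$ remains open. So does the behavior of SeedGNN on dense graphs with fewer seeds than Theorem 1 assumes.

Theorem 3 gives accuracy $1-o(1)$ rather than exact recovery. It concerns SeedGNN normalized by the actual degrees. It makes no claim about the full NGM architecture, or about the variant in [22] that divides by the squared average degree.
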